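# Redundant Constraints, Scaling and the Limits of Error Bound Conditions for a Second-Order Augmented Lagrangian Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multiplier estimates of the first-order safeguarded augmented Lagrangian method are known to be bounded near a feasible point, for every objective, exactly when the error bound condition holds there. Andreani, Haeser, Prado, Schuverdt and Secchin, who analyzed the second-order method, conjectured that conditions of error bound type characterize the boundedness of its multipliers. We study what such conditions can achieve for twice continuously differentiable problems in $\mathbb{R}^n$.

First, every feasible accumulation point of the first-order method becomes an accumulation point of the second-order method, for suitable parameters, once $n$ suitable redundant inequalities are appended. These inequalities change the constraint residual by a factor of at most $1+\varepsilon$, and unbounded multipliers remain unbounded. Sometimes $n-2$ inequalities are needed. It follows that the error bound condition is the weakest guarantee of bounded multipliers among all conditions that depend only on the residual up to constant factors.

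Second, we give quadratic systems for which boundedness is lost when one constraint is multiplied by a positive constant, or when an equality is written as two inequalities. Thus no scale-invariant condition, and no condition on the residual function, characterizes boundedness. The conjecture is false for the second-order method in both senses. The same two impossibility statements hold for the constraint qualification AL2-regularity.

**Keywords** Augmented Lagrangian methods · Second-order optimization methods · Error bound · Bounded multipliers · Constraint qualifications

**Mathematics Subject Classification** 90C46 · 90C30 · 65K05

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb{R}^n} f(x)\quad\text{s.t.}\quad g(x)\le 0,\quad h(x)=0, \tag{1}$$

with $f\colon\mathbb{R}^n\to\mathbb{R}$, $g\colon\mathbb{R}^n\to\mathbb{R}^p$ and $h\colon\mathbb{R}^n\to\mathbb{R}^q$ of class $C^2$. We call $S=(g,h)$ a *system*. Its feasible set is $\Omega$, and its *residual* is

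$$r_S(x)=\big(\|g(x)_+\|^2+\|h(x)\|^2\big)^{1/2}.$$

The second-order safeguarded augmented Lagrangian method (SALM) of [1] solves (1) through unconstrained subproblems. It accepts an iterate when the gradient is small and a substitute for the Hessian is nearly positive semi-definite. Andreani, Haeser, Prado, Schuverdt and Secchin [4] identified its feasible accumulation points with those satisfying a sequential condition, AL-AKKT2, which refines the condition AKKT2 of [6]. They introduced AL2-regularity, the weakest constraint qualification under which these points satisfy the weak second-order condition (WSOC). They also gave two sufficient conditions for it: relaxed quasinormality (RQN) [7] combined with either weak constant rank or a family of error bounds called strong-EB. Another sufficient condition, of constant rank type, has since been obtained in [2].

The role of RQN is to keep the multipliers bounded. The final section of [4] asks when they are bounded, and conjectures a characterization by conditions of error bound type. For the *first-order* method this has been confirmed. By [5], boundedness for every objective is equivalent to the error bound condition (EB), to RQN, and to a Polyak–Łojasiewicz inequality for $r_S^2$. See [11] for composite objectives.

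The second-order method accepts fewer iterates, so it may need less than EB, and sometimes it does. At the origin, the constraint $x_3^2-x_1^2-x_2^2\le0$ violates EB but always has bounded multipliers (Proposition 3.1). The reason is an index count, as in Arutyunov's theory of abnormal problems [8]. One might then hope to replace EB by a weaker bound, such as a Hölder error bound with some extra property.

The phrase "error bound type" is not defined in [4], so we consider two classes. A *residual condition* depends only on $r_S$ up to constant factors, as EB and Hölder error bounds do. A *scale-invariant condition* is unaffected when constraints are multiplied by positive constants. The second class contains strong-EB and every other combination of error bounds, with unspecified constants, for subsystems of the constraints. We prove the following.

1. Appending $n$ redundant $C^2$ inequalities, which change the residual by a factor of at most $1+\varepsilon$, turns any given AL-AKKT point of the first-order theory into an AL-AKKT2 point (Corollary 3.1). If the multipliers are unbounded, a subsequence of the same iterates works, with the same multipliers. With $2n$ inequalities, the exact stationary points in that subsequence become strict local minimizers of their subproblems (Theorem 3.1).
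2. EB is the weakest residual condition that guarantees bounded multipliers for the second-order method. At points satisfying EB, a residual condition can guarantee WSOC only if the weak critical cone is $\{0\}$ (Corollary 3.2).
3. Neither boundedness of the multipliers nor AL2-regularity is scale-invariant, and neither is determined by the function $r_S$ (Theorems 4.1 and 4.2, Corollary 4.1).

The idea that rank-one terms in the Hessian can hide negative curvature is due to Haeser [10], who used it to expose limitations of AKKT2 without constant rank. In AKKT2 the coefficients of these terms are free. In SALM they equal the penalty parameter, and this restriction is what [4] exploits. Our construction has to respect it and keep the residual almost unchanged. It is also known that an equivalent reformulation can change whether WSOC holds [2, Example 3.10]. The redundant constraints used here never do so: they change only the behavior of the method.

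Section 2 recalls the method and describes sequences with unbounded multipliers. Section 3 constructs the redundant constraints and derives the optimality of EB. Section 4 treats scaling and the splitting of equalities. Section 5 contains closing comments.

**Notation**

- $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $v_+$ is the componentwise positive part of $v$;
- $\mathbb{I}$ is the identity matrix, and $A\succeq B$ means that $A-B$ is positive semi-definite;
- $F=(g,h)$, and $\mathcal{L}=f+\mu^Tg+\lambda^Th$ is the Lagrangian;
- $\mathcal{A}(x^*)$ is the set of indexes of the inequalities active at $x^*$;
- all objectives and constraints are $C^2$, and $x^*$ is always feasible.

## 2 Background on the Method and Its Multipliers

Given $\rho>0$ and *safeguards* $\bar\mu\in\mathbb{R}^p_+$ and $\bar\lambda\in\mathbb{R}^q$, the augmented Lagrangian is

$$\mathcal{L}_\rho(x,\bar\mu,\bar\lambda)=f(x)+\frac{\rho}{2}\Big(\big\|(g(x)+\bar\mu/\rho)_+\big\|^2+\big\|h(x)+\bar\lambda/\rho\big\|^2\Big).$$

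The *multipliers* at $x$ are $\mu=(\bar\mu+\rho g(x))_+$ and $\lambda=\bar\lambda+\rho h(x)$, so that $\nabla_x\mathcal{L}_\rho(x,\bar\mu,\bar\lambda)=\nabla_x\mathcal{L}(x,\mu,\lambda)$. For $\eta\ge0$, the substitute for the Hessian is

$$M^\eta_\rho(x,\bar\mu,\bar\lambda)=\nabla_x^2\mathcal{L}(x,\mu,\lambda)+\rho\!\!\sum_{\bar\mu_i+\rho g_i(x)\ge-\eta}\!\!\nabla g_i(x)\nabla g_i(x)^T+\rho\sum_{j=1}^q\nabla h_j(x)\nabla h_j(x)^T. \tag{2}$$

We say that an inequality is *counted* if it appears in the first sum.

**Algorithm 1** (SALM, in the form studied in [4])

Fix $\gamma>1$, $\tau\in(0,1)$, $\rho_1>0$, tolerances $\theta_k\downarrow0$ and $\eta_k\downarrow0$, and a box $[0,\mu_{\max}]^p\times[\lambda_{\min},\lambda_{\max}]^q$. For $k=1,2,\dots$:

**step 1** Pick any $(\bar\mu^k,\bar\lambda^k)$ in the box, and find $x^k$ with

$$\|\nabla_x\mathcal{L}_{\rho_k}(x^k,\bar\mu^k,\bar\lambda^k)\|\le\theta_k,\qquad M_k:=M^{\eta_k}_{\rho_k}(x^k,\bar\mu^k,\bar\lambda^k)\succeq-\theta_k\mathbb{I}. \tag{3}$$

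**step 2** Put $V^k=\min\{-g(x^k),\bar\mu^k/\rho_k\}$ and $E_k=\max\{\|V^k\|_\infty,\|h(x^k)\|_\infty\}$.

**step 3** If $k=1$ or $E_k\le\tau E_{k-1}$, keep $\rho_{k+1}=\rho_k$. Otherwise pick any $\rho_{k+1}\ge\gamma\rho_k$.

The first-order method omits the second test in (3).

**Definition 2.1** ([3, 4]) A sequence $(x^k,\rho_k,\bar\mu^k,\bar\lambda^k)$ is an *AL-AKKT sequence* at $x^*$ if $x^k\to x^*$, the safeguards are bounded, $V^k\to0$ and $\nabla_x\mathcal{L}_{\rho_k}(x^k,\bar\mu^k,\bar\lambda^k)\to0$. It is an *AL-AKKT2 sequence* if, moreover, (3) holds for some positive $\theta_k,\eta_k\to0$. We call $x^*$ an AL-AKKT (AL-AKKT2) point if such a sequence exists. The multipliers of the sequence are denoted by $(\mu^k,\lambda^k)$.

Feasible accumulation points of the first-order method are AL-AKKT points [3]. A feasible point is an AL-AKKT2 point if and only if it is an accumulation point of Algorithm 1 for some choice of parameters [4, Theorems 5.1 and 5.2].

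If an AL-AKKT sequence has bounded multipliers, then $x^*$ is a KKT point. Indeed, $V^k\to0$ forces $\mu_i^k=0$ for large $k$ when $g_i(x^*)<0$, and we can pass to the limit along a subsequence.

The *weak critical cone* $\mathscr{C}^W(x^*)$ is the subspace orthogonal to the gradients of the equalities and of the active inequalities. WSOC holds at $x^*$ if $\nabla_x^2\mathcal{L}(x^*,\mu,\lambda)$ is positive semi-definite on $\mathscr{C}^W(x^*)$ for some KKT multiplier $(\mu,\lambda)$.

**Definition 2.2** At the point $x^*$, the system $S$

- satisfies *EB* if $\operatorname{dist}(x,\Omega)\le L\,r_S(x)$ for some $L$ and all $x$ near $x^*$;
- is *AL-regular* if, for every objective, AL-AKKT at $x^*$ implies KKT;
- is *AL2-regular* if, for every objective, AL-AKKT2 at $x^*$ implies WSOC;
- is *dual bounded* if, for every objective, every AL-AKKT2 sequence at $x^*$ has bounded multipliers.

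The third item is equivalent to the original definition of AL2-regularity [4, Theorem 5.3]. The last item is the property in the conjecture, as Lemma 2.2 will show.

We first extract a singular multiplier from an unbounded sequence.

**Lemma 2.1** *Let an AL-AKKT sequence at $x^*$ have unbounded multipliers, and put $r_k=r_S(x^k)$. Along a subsequence, $\rho_kr_k\to\infty$ and there is a unit vector $\omega\in\mathbb{R}^p_+\times\mathbb{R}^q$ with*

$$\frac{(g(x^k)_+,h(x^k))}{r_k}\to\omega,\qquad \frac{(\mu^k,\lambda^k)}{\rho_kr_k}\to\omega. \tag{4}$$

*The vector $\omega$ vanishes on the inactive inequalities. The function $\varphi=\omega^TF$ satisfies*

$$\varphi\le r_S\ \text{ on }\mathbb{R}^n,\qquad \frac{\varphi(x^k)}{r_k}\to1,\qquad \varphi(x^*)=0,\qquad\nabla\varphi(x^*)=0,$$

*and $\nabla^2_x\mathcal{L}(x^k,\mu^k,\lambda^k)/(\rho_kr_k)\to\nabla^2\varphi(x^*)$.*

**Proof** Write $v=(g_+,h)$. We have $\|(\mu^k,\lambda^k)-\rho_kv(x^k)\|\le\|(\bar\mu^k,\bar\lambda^k)\|$, and the right-hand side is bounded. This gives $\rho_kr_k\to\infty$ and (4) along a subsequence.

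An inequality with $\omega_i>0$ is violated at $x^k$ for large $k$, so it is active at $x^*$. Hence $\varphi(x^*)=0$ and $\varphi(x^k)=\omega^Tv(x^k)=(1+o(1))r_k$. Also, $\varphi\le\omega^Tv\le r_S$ everywhere. The remaining claims follow on dividing the gradient and the Hessian of $\mathcal{L}$ by $\rho_kr_k$. □

The next proof uses the device of repeating iterates from [3] and [4, Theorem 5.2].

**Lemma 2.2** *The system $S$ is dual bounded at $x^*$ if and only if, for every objective and every run of Algorithm 1, the multipliers are bounded along each subsequence converging to $x^*$.*

**Proof** Such a subsequence is an AL-AKKT2 sequence, by the proof of [4, Theorem 5.1].

Conversely, take an AL-AKKT2 sequence with unbounded multipliers. By Lemma 2.1 we may assume that $\rho_k\to\infty$ and that each $x^k$ is infeasible, so $0<E_k\to0$. Pass to a subsequence with $\rho_{k+1}\ge\gamma\rho_k$ and $E_{k+1}\le\tau E_k$, and list every term twice. In the new list, the test in step 3 fails at each even iteration and succeeds at each odd iteration after the first. This agrees with the listed penalty parameters. The tolerances can be made decreasing by enlarging them, which preserves (3). We obtain a run converging to $x^*$ with unbounded multipliers. □

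The following result is due to [5]. We include a short proof to keep the paper self-contained.

**Proposition 2.1** *If EB holds at $x^*$, then every AL-AKKT sequence at $x^*$ has bounded multipliers. If EB fails, then for $f=0$ there is an AL-AKKT sequence at $x^*$ with zero safeguards and unbounded multipliers.*

**Proof** Suppose that EB holds and the multipliers are unbounded. Take $\varphi$ from Lemma 2.1, and let $y^k$ be a projection of $x^k$ onto $\Omega$. Since $\varphi(y^k)\le0$ and $\nabla\varphi(x^*)=0$, we get $\varphi(x^k)\le o(\|x^k-y^k\|)=o(r_k)$. This contradicts $\varphi(x^k)/r_k\to1$.

If EB fails, there are $z^k\to x^*$ with $r_S(z^k)<\operatorname{dist}(z^k,\Omega)/k$. Let $x^k$ minimize $r_S(x)+(2/k)\|x-z^k\|$. Then $\|x^k-z^k\|<\operatorname{dist}(z^k,\Omega)/2$, so $x^k$ is infeasible and $x^k\to x^*$. Thus $r_S$ is differentiable at $x^k$, and $\|\nabla r_S(x^k)\|\le2/k$. With $\rho_k=\sqrt k/r_S(x^k)$ and zero safeguards, the gradient of $\mathcal{L}_{\rho_k}$ is $\sqrt k\,\nabla r_S(x^k)\to0$. The multipliers have norm $\sqrt k$. □

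Finally, we record the true second-order behavior of the subproblems. Taylor expansion of each term gives

$$\mathcal{L}_\rho(x+d,\bar\mu,\bar\lambda)=\mathcal{L}_\rho(x,\bar\mu,\bar\lambda)+\nabla_x\mathcal{L}_\rho(x,\bar\mu,\bar\lambda)^Td+\tfrac12D(d)+o(\|d\|^2),$$

where, with all constraint gradients evaluated at $x$,

$$D(d)=d^T\nabla_x^2\mathcal{L}(x,\mu,\lambda)d+\rho\sum_j(\nabla h_j^Td)^2+\rho\!\!\sum_{\bar\mu_i+\rho g_i(x)>0}\!\!(\nabla g_i^Td)^2+\rho\!\!\sum_{\bar\mu_i+\rho g_i(x)=0}\!\!\big((\nabla g_i^Td)_+\big)^2. \tag{5}$$

Clearly $d^TM^\eta_\rho d\ge D(d)$ for every $\eta\ge0$. If $D(d)>0$ for all $d\ne0$, then $M_\rho^\eta$ is positive definite. If in addition $x$ is stationary, it is a strict local minimizer of the subproblem.

## 3 Optimality of the Error Bound Among Residual Conditions

**Definition 3.1** Let $\varepsilon\ge0$. An *$\varepsilon$-extension* of $S$ is a system $\tilde S$ obtained by appending finitely many $C^2$ inequalities $G_j\le0$, such that

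$$r_S\le r_{\tilde S}\le(1+\varepsilon)\,r_S\quad\text{on }\mathbb{R}^n.$$

In particular, $\tilde S$ has the same feasible set as $S$. The extension is *faithful* at $x^*$ if, for every objective, $x^*$ is a KKT point for $\tilde S$ exactly when it is one for $S$, and likewise for WSOC.

Our new constraints have the form $\sigma\varphi-w$, with $\sigma$ small and $w\ge0$. They are therefore violated by at most $\sigma r_S$, whatever $w$ is. We choose $w$ so that they vanish at the iterates and have large gradients there. The main difficulty is that $w$ must be $C^2$ at $x^*$. The next lemma shows which values and gradients can be prescribed.

**Lemma 3.1** *Let $t_k=\|x^k\|>0$ satisfy $t_{k+1}\le t_k/4$, and let $x^k/t_k\to e$. Let $z^k\to z$ in $\mathbb{R}^n$, and let the real numbers $s_k$ satisfy $s_k/t_k\to z^Te$. Then there is a $C^2$ function $w\ge0$ on $\mathbb{R}^n$ with*

$$w(0)=0,\quad\nabla w(0)=0,\quad\nabla^2w(0)=2zz^T,\quad w(x^k)=s_k^2,\quad\nabla w(x^k)=2s_kz^k.$$

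**Proof** Let $\chi$ be a smooth function that equals one near the origin and is supported in the open ball of radius $1/2$. Define

$$\psi(x)=\sum_k\chi\Big(\frac{x-x^k}{t_k}\Big)\Big(s_k-z^Tx^k+(z^k-z)^T(x-x^k)\Big).$$

The $k$-th term is supported in $\{t_k/2<\|x\|<3t_k/2\}$, and these sets are disjoint. Hence $\psi$ is smooth away from the origin. Since $s_k-z^Tx^k=o(t_k)$ and $z^k-z=o(1)$, as $x\to0$ we have

$$\psi(x)=o(\|x\|),\qquad\nabla\psi(x)=o(1),\qquad\nabla^2\psi(x)=o(1/\|x\|).$$

Put $u(x)=z^Tx+\psi(x)$ and $w=u^2$. Then $u(x^k)=s_k$ and $\nabla u(x^k)=z^k$. Moreover, $w(x)=O(\|x\|^2)$, $\nabla w(x)=2zz^Tx+o(\|x\|)$, and

$$\nabla^2w(x)=2\nabla u(x)\nabla u(x)^T+2u(x)\nabla^2\psi(x)\to2zz^T.$$

So $w$ is $C^2$ at the origin as well. □

The lemma constrains the radial component $z^Te$ but leaves the other components free. This is enough, because $\varphi$ turns out never to have negative curvature in the radial direction.

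**Theorem 3.1** *Let an AL-AKKT sequence at $x^*$ for the objective $f$ and the system $S$ have unbounded multipliers, and let $\varepsilon>0$. There are a subsequence, along which the multipliers diverge, and a faithful $\varepsilon$-extension by $2n$ inequalities $G_{j,\pm}\le0$, $j=1,\dots,n$, with the following properties. The new constraints are given zero safeguards.*

(a) *Each $G_{j,\pm}$ vanishes at each $x^k$ of the subsequence. Thus the new multipliers are zero, and the old multipliers and the gradient of the augmented Lagrangian at $x^k$ are unchanged.*

(b) *For the extended system, the function (5) at $x^k$ is positive for all $d\ne0$. Hence the subsequence is an AL-AKKT2 sequence, and any $x^k$ in it that was stationary for its subproblem is now a strict local minimizer.*

(c) *The $n$ inequalities $G_{j,+}\le0$ alone give a faithful $\varepsilon$-extension for which the subsequence is an AL-AKKT2 sequence.*

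**Proof** Assume $x^*=0$, and take the subsequence, $\omega$ and $\varphi$ from Lemma 2.1. Put

$$\varphi_k=\varphi(x^k)>0,\qquad t_k=\|x^k\|>0,\qquad H=\nabla^2\varphi(0).$$

Refining the subsequence, we may assume that $t_{k+1}\le t_k/4$ and $x^k/t_k\to e$. Fix an orthonormal basis $e_1,\dots,e_n$ with $e_n=e$. Write $d_j=e_j^Td$ and $d'=d-d_ne$. Since $\varphi(0)=0$ and $\nabla\varphi(0)=0$,

$$\frac{\varphi_k}{t_k^2}\to\kappa:=\tfrac12e^THe\ge0,\qquad b^k:=\frac{\nabla\varphi(x^k)}{t_k}\to He. \tag{6}$$

*Step 1: the original constraints.* Let $D_k$ be the function (5) for $S$ at $x^k$. For large $k$, the inequalities with $\omega_i>0$ are violated at $x^k$. By the Cauchy–Schwarz inequality and $\|\omega\|=1$, the sums in (5) therefore contribute at least $\rho_k(\nabla\varphi(x^k)^Td)^2$. By Lemma 2.1, there are $\delta_k\ge0$ with $\delta_k\to0$ such that, for all $d$,

$$\frac{D_k(d)}{\rho_k\varphi_k}\ge d^THd+\frac{(\nabla\varphi(x^k)^Td)^2}{\varphi_k}-\delta_k\|d\|^2. \tag{7}$$

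*Step 2: the new constraints.* Fix $\sigma>0$ with $8n\sigma^2\le1$ and $2n\sigma^2\le\varepsilon$. Put $s_k=\sqrt{\sigma\varphi_k}$ and $\alpha=\sqrt{\sigma\kappa}$, so that $s_k/t_k\to\alpha$. Let $K>0$ and $\beta_k\to0$ be chosen in Step 4, and set

$$z^k_{j,\pm}=\alpha e\pm K_j^ke_j,\qquad\text{where } K_j^k=K\text{ for }j<n\text{ and }K_n^k=\beta_k.$$

Each of these $2n$ sequences converges to a vector $z$ with $z^Te=\alpha$. Lemma 3.1 thus provides functions $w_{j,\pm}$, and we define

$$G_{j,\pm}=\sigma\varphi-w_{j,\pm}.$$

Then $G_{j,\pm}(x^k)=\sigma\varphi_k-s_k^2=0$, which proves (a). Also $G_{j,\pm}\le\sigma r_S$, so $r_{\tilde S}^2\le(1+2n\sigma^2)r_S^2$. Hence we have an $\varepsilon$-extension.

To see that it is faithful, note that $G_{j,\pm}(0)=0$, $\nabla G_{j,\pm}(0)=0$ and $\nabla^2G_{j,\pm}(0)\preceq\sigma H$. In particular, $\mathscr{C}^W(0)$ is unchanged. A KKT multiplier for $S$, padded with zeros, is one for $\tilde S$ with the same Lagrangian Hessian. Conversely, let $(\mu,\lambda,\nu)$ be a KKT multiplier for $\tilde S$, where $\nu$ belongs to the new constraints. Then $(\mu,\lambda)+\sigma\|\nu\|_1\omega$ is a KKT multiplier for $S$, and its Lagrangian Hessian is at least as large in the semi-definite order. The same argument applies to any subfamily of the new constraints.

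*Step 3: the curvature gained.* We have $\nabla G_{j,\pm}(x^k)^Td=A\mp B_j$, where

$$A=\sigma\nabla\varphi(x^k)^Td-2s_k\alpha d_n,\qquad B_j=2s_kK_j^kd_j.$$

For all real $A$ and $B$,

$$\big((A-B)_+\big)^2+\big((A+B)_+\big)^2\ge\big((|B|-|A|)_+\big)^2\ge\tfrac12B^2-A^2. \tag{8}$$

Furthermore, $A^2\le2\sigma^2(\nabla\varphi(x^k)^Td)^2+8\sigma^2\kappa\varphi_kd_n^2$. Let $\tilde D_k$ be the function (5) for the extended system. Sum (8) over $j$, divide by $\varphi_k$, add (7), and use $8n\sigma^2\le1$. This gives

$$\frac{\tilde D_k(d)}{\rho_k\varphi_k}\ge d^THd-\kappa d_n^2+\frac34\,\frac{(\nabla\varphi(x^k)^Td)^2}{\varphi_k}+2\sigma K^2\|d'\|^2+2\sigma\beta_k^2d_n^2-\delta_k\|d\|^2. \tag{9}$$

*Step 4: choice of $K$ and $\beta_k$.* Suppose first that $\kappa>0$. The form $d^THd-\kappa d_n^2$ takes the value $\kappa>0$ at $d=e$. Adding $2\sigma K^2\|d'\|^2$ therefore makes it positive definite when $K$ is large. With this $K$ and $\beta_k=0$, the right-hand side of (9) is positive for all $d\neq0$ and all large $k$.

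Now suppose that $\kappa=0$. Then $T_k:=t_k^2/\varphi_k\to\infty$, and

$$d^THd=2d_n(He)^Td+(d')^THd'.$$

The third term on the right of (9) equals $\frac34T_k((b^k)^Td)^2$. It absorbs the mixed term, because

$$2d_n(He)^Td+\tfrac34T_k\big((b^k)^Td\big)^2\ge-\Big(2\|b^k-He\|+\frac2{T_k}\Big)\|d\|^2.$$

Put $\delta_k'=\delta_k+2\|b^k-He\|+2/T_k$. These positive numbers tend to zero by (6), and they depend only on the original sequence. Choose $2\sigma K^2=\|H\|+1$ and $\sigma\beta_k^2=\delta_k'$. The right-hand side of (9) is then at least

$$(1-\delta_k')\|d'\|^2+\delta_k'd_n^2,$$

which is positive for all $d\ne0$ and all large $k$. Discarding finitely many terms proves (b).

For (c), each constraint $G_{j,+}$ is counted in (2), and contributes $\rho_k(A-B_j)^2\ge\rho_k(\frac12B_j^2-A^2)$ to $d^TM_kd$. So the right-hand side of (9) is also a lower bound for $d^TM_kd/(\rho_k\varphi_k)$ in the smaller extension. □

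**Remark 3.1** The theorem does not depend on how the original safeguards were chosen. By (b), it is also not caused by the use of (2) in place of a true Hessian. When the iterates are exactly stationary, a test of local optimality of any order accepts them.

We now turn to KKT points. Here it suffices to append constraints that are never violated, and one choice serves all objectives.

**Theorem 3.2** *There is a faithful $0$-extension of $S$, by at most $n$ inequalities of the form $-(\ell_j^T(x-x^*))^2\le0$, with the following property. For every objective for which $x^*$ is a KKT point, $x^*$ is an AL-AKKT2 point of the extended problem.*

**Proof** Such constraints have zero gradient and negative semi-definite Hessian at $x^*$, so they always form a faithful $0$-extension. Assume $x^*=0$.

If $\mathscr{C}^W(0)=\{0\}$, append nothing. Take $x^k=0$, $\rho_k=k$, and a KKT multiplier as safeguard. All active inequalities are counted, so $M_k$ is positive definite for large $k$.

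Otherwise, fix a unit vector $d\in\mathscr{C}^W(0)$ and a basis $v_1,\dots,v_n$ of $\mathbb{R}^n$ with $v_j^Td=1$. Let $\hat F$ consist of the equalities and the active inequalities, and let $J$ be its Jacobian at $0$. Put $a_i=\frac12d^T\nabla^2\hat F_i(0)d$, and choose $C$ with $\|\sum_i\pi_i\nabla^2\hat F_i(0)\|\le C\|\pi\|$ for all $\pi$. Append

$$G_j(x)=-K^2(v_j^Tx)^2\le0,\qquad\text{where } K\text{ satisfies }\ 4K^4\sum_jv_jv_j^T\succeq(C\|a\|+1)\mathbb{I}.$$

Given $f$, let $\Lambda$ be the nonempty polyhedron of KKT multipliers for $\hat F$, and let $\pi^0$ be its element of least norm. Fix $s>0$ with $s^2>\|\nabla^2f(0)\|+C\|\pi^0\|$, and let $\pi$ be the projection of $s^2a$ onto $\Lambda$. Since projections are nonexpansive, $\|\pi\|\le\|\pi^0\|+s^2\|a\|$. The optimality conditions of the projection provide $\xi\in\mathbb{R}^n$ with

$$\pi_i=(s^2a+J\xi)_i\ \text{ for equalities},\qquad\pi_i=\big((s^2a+J\xi)_i\big)_+\ \text{ for active inequalities}.$$

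Set $x^k=sd/k+\xi/k^2$ and $\rho_k=k^2$, and give the original constraints zero safeguards. Since $Jd=0$, we have $\rho_k\hat F(x^k)\to s^2a+J\xi$. The original multipliers therefore converge to $\pi$, padded with zeros.

Give $G_j$ the safeguard $-\rho_kG_j(x^k)\ge0$, which converges to $K^2s^2$. Then $G_j$ is counted and has multiplier zero. We have obtained an AL-AKKT sequence. Finally, $\rho_k\nabla G_j(x^k)\nabla G_j(x^k)^T\to4K^4s^2v_jv_j^T$, so

$$\liminf_{k\to\infty}\lambda_{\min}(M_k)\ge(C\|a\|+1)s^2-\|\nabla^2f(0)\|-C\|\pi\|>0.\qquad\square$$

Unlike Theorem 3.1, this proof uses the freedom to choose the safeguards and to solve the subproblems inexactly. Algorithm 1 allows both.

**Corollary 3.1** *Let $x^*$ be an AL-AKKT point of (1), and let $\varepsilon>0$. Then $x^*$ is an AL-AKKT2 point for some faithful $\varepsilon$-extension by at most $n$ inequalities.*

**Proof** If the multipliers of the sequence are unbounded, apply Theorem 3.1(c). If they are bounded, $x^*$ is a KKT point and Theorem 3.2 applies. □

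**Definition 3.2** A property $\mathcal{P}$ of systems at $x^*$ is a *residual condition* if it passes from $S$ to every system $S'$ satisfying $C^{-1}r_S\le r_{S'}\le Cr_S$ near $x^*$ for some $C\ge1$.

**Corollary 3.2** *Let $\mathcal{P}$ be a residual condition.*

(a) *If $\mathcal{P}$ implies dual boundedness, then $\mathcal{P}$ implies EB. Hence EB is the weakest residual condition that implies dual boundedness.*

(b) *If $\mathcal{P}$ implies that AL-AKKT2 points are KKT points for every objective, then $\mathcal{P}$ implies AL-regularity.*

(c) *Every system that satisfies EB at $x^*$ and has $\mathscr{C}^W(x^*)\ne\{0\}$ has a $0$-extension that is not AL2-regular. Hence, if $\mathcal{P}$ implies AL2-regularity, no such system satisfies $\mathcal{P}$.*

**Proof** (a) Let $S$ satisfy $\mathcal{P}$ but not EB. Proposition 2.1 and Theorem 3.1 give an extension that satisfies $\mathcal{P}$ and is not dual bounded. On the other hand, EB is a residual condition, and it implies dual boundedness by Proposition 2.1.

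(b) This follows from Corollary 3.1 and faithfulness.

(c) Take $f(x)=-\|x-x^*\|^2$, for which $x^*$ is a KKT point. By Theorem 3.2, it is enough to show that WSOC fails for $S$.

Suppose that it holds with a multiplier $\pi$, and let $d\in\mathscr{C}^W(x^*)$ be a unit vector. The function $\varphi=\pi^TF$ is nonpositive on $\Omega$. It satisfies $\varphi(x^*)=0$, $\nabla\varphi(x^*)=0$ and $d^T\nabla^2\varphi(x^*)d\ge2$. Since $r_S(x^*+td)=O(t^2)$, EB gives feasible points of the form $x^*+td+O(t^2)$. At these points $\varphi\ge t^2+o(t^2)>0$, a contradiction. □

Part (a) shows that RQN, being equivalent to EB [5], cannot be relaxed within residual conditions as a guarantee of bounded multipliers. Part (c) shows that strong-EB cannot be replaced by a stronger bound on the total residual.

The last result of this section shows that Theorem 3.1 is close to best possible. The number $n$ in part (c) cannot be lowered to $n-3$, and $\varepsilon$ cannot be zero.

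**Proposition 3.1** *Let $n\ge3$, and let $S$ consist of the inequality $g(x)=x_n^2-\sum_{i<n}x_i^2\le0$. Then EB fails at the origin. Nevertheless, the following systems are dual bounded there:*

(a) *$S$ itself and, for any $\varepsilon\ge0$, every $\varepsilon$-extension of $S$ by at most $n-3$ inequalities;*

(b) *every $0$-extension of $S$.*

**Proof** At $(0,\dots,0,t)$ the residual is $t^2$ and the distance to $\Omega$ is $|t|/\sqrt2$, so EB fails.

(a) Suppose that an AL-AKKT2 sequence for the extension has unbounded multipliers, and apply Lemma 2.1. The component of $\omega$ that belongs to $g$ is at least $1/(1+\varepsilon)$.

The hyperplane $x_n=0$ is feasible. So each new constraint that is active at $0$ attains its maximum over this hyperplane at $0$, and its Hessian at $0$ is negative semi-definite there. Hence $\nabla^2\varphi(0)$ is negative definite on the hyperplane.

There are at most $n-2$ constraints in all. We can thus choose a unit vector $d^k$ in the hyperplane that is orthogonal to all their gradients at $x^k$. Then

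$$(d^k)^TM_kd^k=\rho_kr_k\big((d^k)^T\nabla^2\varphi(0)d^k+o(1)\big)\to-\infty,$$

which contradicts (3).

(b) Here each new constraint satisfies $G_j\le0$ on $\mathbb{R}^n$, so its multiplier is at most its safeguard. Suppose that an AL-AKKT2 sequence has unbounded multipliers. We may assume that $\rho_k\to\infty$, so constraints with $G_j(0)<0$ eventually play no role.

If $G_j(0)=0$, then $\nabla G_j(0)=0$, and Glaeser's inequality [9] gives $\|\nabla G_j\|^2\le C|G_j|$ near $0$. When $G_j$ is counted, $\rho_k|G_j(x^k)|$ is bounded. The new constraints therefore contribute $o(1)$ to the gradient and $O(1)$ to $M_k$. Deleting them leaves an AL-AKKT2 sequence for $S$ and the objective $f+N\|x\|^2$, with $N$ large. Its multipliers are unbounded, contrary to (a). □

## 4 Dependence on Scaling and on the Splitting of Equalities

Corollary 3.2(a) and Proposition 3.1 already show that no residual condition characterizes dual boundedness. They leave open two possibilities. A characterization might involve the constraints individually, as strong-EB does. It might also use the exact function $r_S$, for instance through its derivatives. We now exclude every scale-invariant characterization, and every characterization in terms of $r_S$.

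Both examples are built from the following quadratic forms on $\mathbb{R}^3$:

$$a(x)=x_3^2-x_1^2-x_2^2,\qquad b(x)=a(x)-x_1^2.$$

Let $\Pi$ be the plane $x_3=0$. For unit vectors $v\in\Pi$ we have $v^T\nabla^2a\,v=-2$ and $v^T\nabla^2b\,v<0$.

**Lemma 4.1** (a) *For each $c>0$ and $x\in\mathbb{R}^3$, there is a unit vector $v\in\Pi$ with*

$$(\nabla a(x)^Tv)^2+c^2(\nabla b(x)^Tv)^2\le\frac{4c^2}{1+c^2}\,x_1^2.$$

(b) *For $s>0$, let $x(s)=(s^3,s,s\sqrt{1+2s^4})$, $\rho=1/(2s^7)$ and $\mu=\rho\,a(x(s))$. Then $b(x(s))=0$ and $\mu=1/(2s)$. As $s\downarrow0$, we have $\mu\nabla a(x(s))\to(0,-1,1)$ and, for every $W\ge1$,*

$$\mu\nabla^2a+\rho\big(\nabla a\nabla a^T+W\,\nabla b\nabla b^T\big)(x(s))\succeq-O(s)\,\mathbb{I}.$$

**Proof** For a unit vector $v$, write $\alpha=\nabla a(x)^Tv$ and $\beta=\nabla b(x)^Tv$. Then $\alpha-\beta=2x_1v_1$.

(a) Choose $v\in\Pi$ with $\alpha+c^2\beta=0$. Then $\beta=-2x_1v_1/(1+c^2)$, and

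$$\alpha^2+c^2\beta^2=c^2(1+c^2)\beta^2=\frac{4c^2x_1^2v_1^2}{1+c^2}.$$

(b) We have $a(x(s))=s^6=x_1(s)^2$, which gives all the claims except the last. For the last it suffices to take $W=1$. Direct calculation gives $\alpha+\beta=4s\zeta$, where $\zeta=v_3-v_2+O(s^2)$ uniformly in $v$. Hence

$$\alpha^2+\beta^2=\tfrac12(\alpha-\beta)^2+\tfrac12(\alpha+\beta)^2=2s^6v_1^2+8s^2\zeta^2.$$

The quadratic form of the matrix at $v$, divided by $\mu$, therefore equals

$$2(v_3^2-v_1^2-v_2^2)+2v_1^2+\frac{8\zeta^2}{s^4}\ \ge\ -2\sqrt2\,|\zeta|-O(s^2)+\frac{8\zeta^2}{s^4}\ \ge\ -O(s^2).$$

Multiplying by $\mu=1/(2s)$ finishes the proof. □

**Theorem 4.1** *For $c>0$, let $S_c$ be the system in $\mathbb{R}^3$ given by*

$$a(x)\le0,\qquad c\,b(x)\le0,\qquad\pm x_1-2x_3\le0,\qquad\pm x_2-2x_3\le0.$$

(a) *If $c<1$, then $S_c$ is dual bounded and AL2-regular at the origin.*

(b) *If $c\ge1$, then $S_c$ has neither property. For $f(x)=x_2-x_3$, the origin is an AL-AKKT2 point, with zero safeguards, but it is not a KKT point.*

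**Proof** (a) Suppose that an AL-AKKT2 sequence has unbounded multipliers, and apply Lemma 2.1. The third component of the equation $\nabla\varphi(0)=0$ shows that $\omega$ vanishes on the linear constraints. Since $(cb)_+\le a_+$, its first component $\omega_1$ is positive. Writing $a_k=a(x^k)$, we get $a_k/r_k\to\omega_1$ and $\rho_ka_k\to\infty$. In particular, $a_k>0$ for large $k$, so $|x_1^k|,|x_2^k|<|x_3^k|$ and $\sqrt{a_k}\le|x_3^k|$.

If $x_3^k<0$, the linear constraints are violated by at least $|x_3^k|$, and so $r_k\ge\sqrt{a_k}$. This is impossible for large $k$. Hence $x_3^k>0$, and each linear constraint has value at most $-\sqrt{a_k}$. Since $\rho_k\sqrt{a_k}\to\infty$, none of them is counted for large $k$.

Moreover, $\mu_1^k=\rho_ka_k+O(1)$. For all unit vectors $v\in\Pi$ we thus have

$$v^T\nabla_x^2\mathcal{L}(x^k,\mu^k)v\le-2\rho_ka_k+O(1).$$

If the second constraint is not counted at $x^k$, take $v\in\Pi$ orthogonal to $\nabla a(x^k)$. Then $v^TM_kv\le-2\rho_ka_k+O(1)$.

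If it is counted, then $\rho_kb(x^k)\ge-O(1)$, that is, $\rho_k(x_1^k)^2\le\rho_ka_k+O(1)$. The vector $v$ of Lemma 4.1(a) then gives

$$v^TM_kv\le\Big(-2+\frac{4c^2}{1+c^2}\Big)\rho_ka_k+O(1).$$

The coefficient is negative because $c<1$. In both cases (3) fails for large $k$, so $S_c$ is dual bounded.

It follows that the origin is a KKT point whenever it is an AL-AKKT2 point. The gradients of the linear constraints span $\mathbb{R}^3$, so $\mathscr{C}^W(0)=\{0\}$ and KKT implies WSOC.

(b) Use the points and penalty parameters of Lemma 4.1(b), with $s=1/k$ and zero safeguards. The linear constraints hold strictly at these points. The second constraint has value zero, so it is counted and has multiplier zero. The lemma, with $W=c^2$, shows that this is an AL-AKKT2 sequence for $f$. Its first multiplier is $k/2$.

The third component of the KKT equation at the origin reads $-1-2(\mu_3+\dots+\mu_6)=0$. It has no nonnegative solution. □

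Writing an equality as two inequalities leaves the residual unchanged. Where the equality holds, however, both inequalities are counted, and the corresponding term of (2) doubles. The next example makes this difference decisive.

**Theorem 4.2** *On $\mathbb{R}^3\times\mathbb{R}^4$, put $Q(y)=y_1^2+y_2^2-y_3^2-y_4^2$ and $h(x,y)=c\,(b(x)+Q(y))$, where $1/\sqrt2\le c<1$. The systems*

$$S^{=}\colon\ a(x)\le0,\ \ h(x,y)=0\qquad\text{and}\qquad S^{\pm}\colon\ a(x)\le0,\ \ h(x,y)\le0,\ \ -h(x,y)\le0$$

*have the same residual function. At the origin, $S^=$ is dual bounded and $S^\pm$ is not.*

**Proof** Both squared residuals equal $(a_+)^2+h^2$.

For $S^\pm$, take $f=x_2-x_3$, the points $(x(s),0)$, the penalty parameters of Lemma 4.1(b), and zero safeguards. The constraints $\pm h$ are both counted, and their multipliers are zero. Since $\nabla Q(0)=0$, the matrix (2) is that of Lemma 4.1(b) with $W=2c^2\ge1$, bordered by zeros. Letting $s\downarrow0$ gives an AL-AKKT2 sequence with unbounded multipliers.

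Now suppose that $S^=$ has such a sequence $(x^k,y^k)$ for some objective, and take $\omega=(\omega_1,\omega_2)$ from Lemma 2.1.

If $\omega_2\ne0$, then $\nabla^2\varphi(0)$ equals $-2c|\omega_2|\,\mathbb{I}$ on one of the coordinate planes $(y_1,y_2)$ and $(y_3,y_4)$. Choose a unit vector $d^k$ in that plane orthogonal to $\nabla h(x^k,y^k)$. It is also orthogonal to the gradient of $a$. Hence $(d^k)^TM_kd^k\to-\infty$, a contradiction.

So $\omega=(1,0)$. With $a_k=a(x^k)$, this means that

$$\rho_ka_k\to\infty,\qquad h(x^k,y^k)=o(a_k),\qquad\frac{\nabla^2\mathcal{L}(x^k,y^k,\mu^k,\lambda^k)}{\rho_ka_k}\to\begin{pmatrix}\nabla^2a&0\\0&0\end{pmatrix}.$$

The identity $x_1^2=a+Q-h/c$ gives

$$(x_1^k)^2\le(1+o(1))a_k+\|y^k\|^2. \tag{10}$$

Since $c<1$, we can fix $\delta\in(0,1)$ with $4c^2/(1+c^2)<2(1-\delta^2)$.

If $\|y^k\|\le\delta|x_1^k|$, take $d^k=(v,0)$ with $v$ from Lemma 4.1(a). By (10),

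$$\frac{(d^k)^TM_kd^k}{\rho_ka_k}\le-2+\frac{4c^2}{(1+c^2)(1-\delta^2)}+o(1).$$

If $\|y^k\|>\delta|x_1^k|$, take a unit vector $v\in\Pi$ orthogonal to $\nabla a(x^k)$, and set

$$d^k=(v,\xi),\qquad\xi=2x_1^kv_1\,\frac{\nabla Q(y^k)}{\|\nabla Q(y^k)\|^2}.$$

Since $\|\nabla Q(y)\|=2\|y\|$, we have $\|\xi\|\le1/\delta$. The vector $d^k$ is orthogonal to both constraint gradients, so $(d^k)^TM_kd^k/(\rho_ka_k)=-2+o(1)$.

Altogether, the $d^k$ are bounded and $(d^k)^TM_kd^k\to-\infty$. This contradicts (3). □

**Corollary 4.1** *Neither dual boundedness nor AL2-regularity is equivalent to a scale-invariant condition. Neither is equivalent to a condition determined by the residual function.*

**Proof** Theorem 4.1 proves the first statement, and Theorem 4.2 proves the second for dual boundedness. For AL2-regularity, consider the constraint $x_1\le0$ in $\mathbb{R}^2$. It is AL2-regular at the origin by [4, Corollary 4.2], since it satisfies RQN and weak constant rank. By Corollary 3.2(c), it has a $0$-extension that is not AL2-regular. □

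## 5 Final Remarks

The second-order test in SALM can keep the multipliers bounded when EB fails, but this advantage depends on how the constraints are written. It can always be removed by redundant inequalities that change the residual by an arbitrarily small relative amount. In our examples it is also removed by rescaling one constraint, or by splitting an equality. EB is therefore the best possible hypothesis among residual conditions, although it is not necessary. The conjecture of [4], which holds for the first-order method [5], fails for the second-order method under both readings considered here. Theorem 4.1 also shows that no list of rank conditions and error bounds with unspecified constants can be equivalent to AL2-regularity.

Our results concern Algorithm 1 with the freedom in safeguards, tolerances and penalty updates that [4] allows. They do not cover methods that minimize the subproblems globally. The constraints built in Theorem 3.1 depend on the given sequence and are only shown to be $C^2$. We do not know whether they can be taken analytic when the data are analytic. The worst-case number of constraints needed in Theorem 3.1(c) lies between $n-2$ and $n$, and its exact value remains open.
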